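# Dimension Thresholds for Accuracy Control in Neyman–Pearson Linear Classification under a Single-Index Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neyman–Pearson classifier should hold the accuracy of a prioritized class at a stated level. The linear classifier obtained by empirical utility maximization (EUM) falls short of that level. With a fixed number of features, the shortfall is of second order, and cross-audit projection corrects its mean. We let the number of features $k$ grow with the sample size $n$, with or without best-subset selection. We assume that the likelihood ratio depends on a single linear index near the oracle boundary, along with separation, smoothness and tail conditions. We determine the over-optimism of the EUM classifier, including its constant, with an explicit remainder.

When all $k\le n^{1-\varepsilon}$ features are combined, the consequences are of first order. The uncorrected classifier attains its nominal control probability in the limit if and only if $k=o(n^{1/4})$. In a Gaussian model with independent features, a fixed number of which are informative, the existing cross-audit correction does so if and only if $k=o(n^{1/3})$. A correction on the rank scale attains the nominal probability for $k\le n^{2/5-\varepsilon}$. With a vanishing safety margin, it attains at least that probability for all $k\le n^{1-\varepsilon}$. The main tool is a Gaussian approximation for expected maxima whose error is the entropy times $\log n$.

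KEY WORDS: Best-subset selection; Cross-audit projection; Cube root asymptotics; Gaussian approximation; Growing dimension; Over-optimism.

## 1. Introduction

A diagnostic test is often required to reach a given sensitivity, and is then judged by its specificity. When biomarkers are combined linearly, a direct approach is to maximize empirical specificity subject to the empirical sensitivity constraint (Huang and Sanda, 2022). The same subjects then determine both the combination and its threshold, and sensitivity on future subjects tends to be lower than intended.

Huang (2026a) traced this under-control to over-optimism of order $n^{-2/3}$, using the cube root asymptotics of Kim and Pollard (1990). That work corrects the threshold by cross-audit projection (CAP; Huang, 2026b), which measures the bias on half samples and multiplies it by $2^{-2/3}$. It considers both control-in-expectation (CiE) and control-in-probability (CiP). Its theory holds the number of features fixed. The bias is then negligible beside the sampling error, so the corrected and uncorrected classifiers have the same limiting control probability. Yet in its simulations, moving from three to six biomarkers nearly doubles the under-control. A formal advantage of the correction under CiP, and the treatment of feature selection, were left open.

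Other available results do not determine how many biomarkers such a procedure can accommodate. Uniform deviation bounds (Scott and Nowak, 2005) have order $(k/n)^{1/2}$, up to logarithms. For the related maximum score estimator, Chen and Lee (2018) and Mukherjee, Banerjee and Ritov (2021) obtained rates in growing dimension. A rate cannot justify a bias correction, which requires the bias to be known within $o(n^{-1/2})$ even when it is much larger. Sample splitting (Tong, Feng and Li, 2018) is valid in any dimension but withholds data. The method of Wang et al. (2022) avoids splitting and allows $k$ proportional to $n$, but it concerns the linear discriminant under Gaussian features.

This article has two objectives. The first is to determine the over-optimism of the EUM classifier to the required precision, under a local single-index model for the likelihood ratio. Neither the link nor the feature distribution is assumed known. The second is to find when each procedure maintains control. The table gives the conclusions when all $k\le n^{1-\varepsilon}$ features are combined and the nominal control probability is $\delta$.

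| Procedure | Limiting control probability |
|---|---|
| Uncorrected EUM | $\delta$ if and only if $k=o(n^{1/4})$; zero if $k\gg n^{1/4}$ |
| Threshold correction of Huang (2026a), in the Gaussian model of Section 2.1 | $\delta$ if and only if $k=o(n^{1/3})$; zero if $k\gg n^{1/3}$ |
| Rank correction | $\delta$ if $k\le n^{2/5-\varepsilon}$ |
| Rank correction with a vanishing margin | at least $\delta$ |

Thus cross-auditing can raise the limiting control probability from zero to its nominal value. The barrier at $n^{1/3}$ comes from the $\ell_1$ normalization of the coefficients, which is harmless in fixed dimension. We do not know whether the exponent $2/5$ is sharp.

Section 2 analyzes the EUM classifier. Sections 3 and 4 treat CiE and CiP, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Performance of the EUM classifier with many features

Let $M_d\in\mathbb R^k$, $k\ge2$, be the feature vector in class $d=0,1$. A classifier with coefficients $b$ and threshold $t$ has accuracies
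$$\psi_0(t,b)=\Pr(b^\top M_0\le t),\qquad \psi_1(t,b)=\Pr(b^\top M_1>t).$$
The *candidates* $b$ are the nonzero vectors in a union of $K$ linear subspaces, each of dimension at most $s$. The size of the search is measured by
$$D=s+\log K.$$
Combining all features gives $D=k$. Selecting the best $s$ features gives $D\asymp s\log(ek/s)$.

Fix the control level $\rho\in(0,1)$. The oracle classifier $(\tau,\beta)$ maximizes $\psi_1$ over the candidates subject to $\psi_0\ge\rho$. Write $\phi=\psi_1(\tau,\beta)$.

We observe independent samples of sizes $n_0$ and $n_1$, with $n=n_0+n_1$. Let $\hat\psi_d$ be the empirical accuracies, and let $\hat\tau(b;\rho')=\inf\{t:\hat\psi_0(t,b)\ge\rho'\}$. An EUM combination $\hat\beta$ is any candidate that comes within $n^{-2/3}$ of maximizing
$$\hat\psi_1\{\hat\tau(b;\rho^*),b\},$$
where $\rho^*=\rho+O(n^{-1/2})$ is nonrandom. Ties may be broken in any way.

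### 2.1 Conditions

The distributions and the candidates may change with $n$. The positive constants $c_0,C_0,\varepsilon$ and the function $c(\cdot)$ below do not.

The conditions are to hold after some affine change of the features to $(T,Z)\in\mathbb R\times\mathbb R^{k-1}$, under which the oracle assigns class 0 when $T\le0$. Thus $\beta=(1,0)$ and $\tau=0$. Let $\mathcal G$ be the set of $g$ such that $(1,g)$ lies in a candidate subspace containing $\beta$. It is a union of subspaces.

**Condition 1 (Sample sizes).** $c_0\le n_1/n_0\le C_0$ and $D\le n^{1-\varepsilon}$.

**Condition 2 (Separation).** For each $u>0$ there is $c(u)>0$ with the following property. Every candidate classifier with $\psi_0\ge\rho-c(u)$ and $\psi_1\ge\phi-c(u)$ has class 0 region $\{T+g^\top Z\le t\}$ for some $g\in\mathcal G$ and $t$ with $\|g\|+|t|\le u$.

**Condition 3 (Smoothness and tails).** The classes have densities $p_0$ and $p_1$, with
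$$|p_0(t,z)-p_0(0,z)|\le C_0|t|\,p_0(0,z)\quad(|t|\le c_0),\qquad f_0=\int p_0(0,z)\,dz\in[c_0,C_0].$$
The law $\mu$ with density $p_0(0,\cdot)/f_0$ has mean zero and identity covariance. For every unit vector $v$, $E\exp(|v^\top Z|/C_0)\le2$ under $\mu$ and in both classes.

**Condition 4 (Local single index).** For $|t|\le c_0$, $p_1(t,z)=\ell(t)p_0(t,z)$. The derivative $\ell'$ is $C_0$-Lipschitz, and both $\lambda=\ell(0)$ and $\ell'(0)$ lie in $[c_0,C_0]$.

The last condition is needed only to bound the over-optimism from below.

**Condition 5 (Richness).** $\mathcal G$ contains at least $e^{c_0D}$ unit vectors at mutual distances of at least $c_0$.

Condition 5 holds automatically when all features are combined.

Consider two normal classes with any common nonsingular covariance and a Mahalanobis distance $\Delta_0$ bounded away from zero and infinity. Whitening gives Conditions 3 and 4. A direction at angle $\vartheta$ to $\beta$ has accuracies $\Phi(u)$ and $\Phi(\Delta_0\cos\vartheta-u)$ for some $u$. Hence Condition 2 holds if the candidate subspaces not containing $\beta$ make an angle with it that is bounded away from zero.

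The *Gaussian model* will mean the case of independent unit-variance features, a fixed number of which have fixed nonzero mean shifts, the others having none. It includes Scenario A of Huang (2026a) with any number of noninformative biomarkers.

### 2.2 Gaussian approximation in general

**Proposition 1.** *Let $\xi_1,\ldots,\xi_n$, $n\ge2$, be independent, with mean zero, variance one and $|\xi_i|\le b_0$. Let $\zeta_1,\ldots,\zeta_n$ be independent standard normal variables. For any $h_1,\ldots,h_N\in[-1,1]^n$ and real $a_1,\ldots,a_N$,*
$$\Big|E\max_{j\le N}(a_j+h_j^\top\xi)-E\max_{j\le N}(a_j+h_j^\top\zeta)\Big|\le 2+C\log N\,\log n,$$
*where $C$ depends only on $b_0$.*

There is no condition on the covariance of the linear forms. The usual argument, which smooths the maximum, gives an error of order $n^{1/3}(\log N)^{2/3}$; see Chatterjee (2005a) and, for empirical processes, Chernozhukov, Chetverikov and Kato (2014). Proposition 1 is optimal up to the factor $\log n$, as is seen by taking all $h_j\in\{-1,1\}^n$, zero offsets and random signs $\xi_i$. Our proof replaces the variables in random order, as in Deng and Zhang (2020). It bounds the cost of each replacement by a mutual information.

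### 2.3 The case of the EUM classifier

Let $B$ be the continuous centered Gaussian process on $\mathbb R^{k-1}$ with $B(0)=0$ and
$$E\{B(g)-B(g')\}^2=|g-g'|_\mu,\qquad |g|_\mu=E_\mu|g^\top Z|.$$
Define
$$\omega=E\sup_{g\in\mathcal G}\{B(g)-\|g\|^2\},\qquad 
\Omega_n=\frac{4\omega}{3}\left\{\frac{2\lambda^2f_0}{\ell'(0)}\cdot\frac{n_0n_1}{n_0+\lambda n_1}\right\}^{1/3}.\tag{1}$$
Let $e_d=\hat\psi_d(\tau,\beta)-\psi_d(\tau,\beta)$. These are independent centered binomial proportions. The remainder in our expansions is
$$R_n=D^{5/12}n^{-2/3}+(D/n)^{5/6}.$$
We write $\tilde O(x)$ for a quantity bounded in absolute value by $x\log^Cn$ for all large $n$, with $C$ constant.

**Theorem 2.** *Suppose that Conditions 1–4 hold, and fix $a>0$. For all large $n$, with probability at least $1-n^{-2}$,*
$$\hat\psi_d(t,\hat\beta)-\psi_d(t,\hat\beta)=e_d+\frac{\Omega_n}{n_d}+\tilde O(R_n),\qquad d=0,1,\tag{2}$$
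$$\phi-\psi_1(t,\hat\beta)=\lambda\{\psi_0(t,\hat\beta)-\rho\}+\frac{\Omega_n}{4}\Big(\frac{\lambda}{n_0}+\frac1{n_1}\Big)+\tilde O(R_n),\tag{3}$$
*uniformly over $t=\hat\tau(\hat\beta;\rho')$ with $|\rho'-\rho|\le\{(D/n)^{2/3}+n^{-1/2}\}\log^an$.*

*Moreover, $\Omega_n=O(n^{1/3}D^{2/3})$. If Condition 5 also holds, then $\Omega_n\asymp n^{1/3}D^{2/3}$.*

By (2), the training data overstate the number of correct classifications by the same leading amount $\Omega_n$ in each class. By (3), the utility lost through estimating the combination is one quarter of the $\lambda$-weighted total over-optimism. The underlying scaling identity is known for Brownian motion with parabolic drift (Groeneboom, 2011; Janson, 2013).

Two properties of the remainder will be used repeatedly. For every constant $C$,
$$R_n\log^Cn=o(n^{-1/2})\quad\text{if }D\le n^{2/5-\varepsilon},\tag{4}$$
$$R_n\log^Cn=o\{n^{-1/2}+(D/n)^{2/3}/\log n\}\quad\text{if }D\le n^{1-\varepsilon}.\tag{5}$$
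For (5), use (4) when $D\le n^{1/3}$. Otherwise use $R_n=(D/n)^{2/3}\{D^{-1/4}+(D/n)^{1/6}\}$.

## 3. Refinement for control-in-expectation

The constant $\omega$ depends on the joint law of the features and on the candidate set. It need not be computed, because (1) is exactly homogeneous of degree $1/3$ in the sample sizes.

### 3.1 Correction on the rank scale

From now on, take $n_0$ and $n_1$ even. Let $\rho_n=\rho+O(n^{-1/2})$ be a nonrandom working level, with $\rho_n=\rho$ for CiE.

Split the data in half at random within each class, a fixed number of times. On each half $H$, learn an EUM combination and its empirical threshold at level $\rho_n$. Record this classifier's class $d$ accuracy on $H$ minus its accuracy on the complementary half $H'$. Let $A_d$ be the average of these differences over both halves of all splits.

The *rEUM classifier* uses the full-sample combination $\hat\beta$ and the threshold
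$$\hat t=\hat\tau(\hat\beta;\ \rho_n+2^{-2/3}A_0),\tag{6}$$
with the level truncated to $[1/n_0,1]$. Its class 1 accuracy is predicted by
$$\tilde\psi_1=\hat\psi_1(\hat t,\hat\beta)-2^{-2/3}A_1.$$
The audit and the projection factor are those of Huang (2026b). Applying them to the level makes (6) independent of how the coefficients are normalized.

### 3.2 Accuracy prediction and inference

**Theorem 3.** *Under Conditions 1–4, with probability $1-O(n^{-2})$,*
$$\psi_0(\hat t,\hat\beta)=\rho_n-e_0+\tilde O(R_n),\qquad \tilde\psi_1-\psi_1(\hat t,\hat\beta)=e_1+\tilde O(R_n).\tag{7}$$
*Consequently, $E\psi_0(\hat t,\hat\beta)=\rho_n+\tilde O(R_n)$. If $D\le n^{2/5-\varepsilon}$, then*
$$\frac{n_0^{1/2}\{\rho_n-\psi_0(\hat t,\hat\beta)\}}{\{\rho(1-\rho)\}^{1/2}}\quad\text{and}\quad
\frac{n_1^{1/2}\{\tilde\psi_1-\psi_1(\hat t,\hat\beta)\}}{\{\tilde\psi_1(1-\tilde\psi_1)\}^{1/2}}$$
*converge jointly to independent standard normal variables.*

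Ordinary binomial confidence bounds for both accuracies are therefore asymptotically valid in this range. Under the stated conditions, this includes inference after best-subset selection with $s\log(ek/s)\le n^{2/5-\varepsilon}$, where $k$ may far exceed $n$.

## 4. Classification with control-in-probability

Fix $\delta\in(0,1)$, and let $n_0\rho_n$ be the $\delta$-quantile of the binomial distribution with parameters $n_0$ and $\rho$. The *control probability* of a learned classifier is $\Pr(\psi_0\ge\rho)$. We compare four thresholds for $\hat\beta$.

- EUM$_{\rm p}$ uses $\hat\tau(\hat\beta;\rho_n)$.
- cEUM$_{\rm p}$ (Huang, 2026a) normalizes every combination to unit $\ell_1$ norm in the original features. Its threshold is
$$\hat\tau(\hat\beta;\rho_n)+2^{-2/3}\operatorname{ave}_H\{\hat\tau_{H'}(\hat\beta_H;\rho_n)-\hat\tau_H(\hat\beta_H;\rho_n)\},$$
where subscripts indicate the half sample used.
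- rEUM$_{\rm p}$ uses (6).
- rEUM$_{\rm p}^+$ uses (6) with $A_0$ multiplied by $1+1/\log n$.

**Theorem 4.** *Suppose that Conditions 1–4 hold.*

*(i) Under Condition 5, the control probability of EUM$_{\rm p}$ tends to $\delta$ if and only if $D=o(n^{1/4})$. It tends to zero if $D/n^{1/4}\to\infty$.*

*(ii) In the Gaussian model with all $k$ features combined, the control probability of cEUM$_{\rm p}$ tends to $\delta$ if and only if $k=o(n^{1/3})$. It tends to zero if $k/n^{1/3}\to\infty$.*

*(iii) If $D\le n^{2/5-\varepsilon}$, the control probability of rEUM$_{\rm p}$ tends to $\delta$.*

*(iv) Under Condition 5, the control probability of rEUM$_{\rm p}^+$ has lower limit at least $\delta$. Its class 1 accuracy satisfies*
$$\phi-\psi_1=\lambda(\rho_n-\rho-e_0)+\frac{\Omega_n}{4}\Big(\frac{\lambda}{n_0}+\frac1{n_1}\Big)+o_p\{n^{-1/2}+(D/n)^{2/3}\}.$$

In (iv), the first term would arise even if $\beta$ were known, and the second is the loss from the EUM combination itself. The margin adds nothing at leading order.

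The failure in (ii) has a simple cause. Noise in the coefficients contributes about $k^{1/2}(k/n)^{1/3}$ to their $\ell_1$ norm, and it contributes more in a half sample. The audited thresholds are thus expressed on a more compressed scale than the threshold being corrected. The remaining under-control has order $\min\{k^{3/2}/n,(k/n)^{2/3}\}$.

## 5. Discussion

Under Conditions 1–5, over-optimism becomes a first-order problem once the search size reaches $n^{1/4}$. Cross-auditing continues to work beyond that point because the Gaussian approximation is self-similar in every dimension.

Several limitations remain. Condition 4 is stronger than what the fixed-dimensional theory needs, and it excludes Scenarios B–D of Huang (2026a). Exact limiting control is proved only for $D\le n^{2/5-\varepsilon}$; beyond that we have the one-sided statement in Theorem 4(iv). The results concern near-global maximizers, which can be hard to compute. Finally, the logarithmic factors have not been optimized, and finite-sample performance has not been studied.

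## Appendix: Technical details

Constants $c,C$ may change from line to line, and $n$ is large. Put $L=D\log n$. Besides Dudley's entropy bound and Bernstein's inequality, we use the following standard facts.

**(F1)** If two Gaussian vectors have the same mean and ordered increment variances, their expected maxima are ordered in the same way (Sudakov–Fernique; see Chatterjee, 2005b). If the ordering holds only up to an additive $u$, the conclusion holds up to $(u\log N)^{1/2}$, where $N$ is the length. This follows by adding independent $N(0,u/2)$ coordinates.

**(F2)** If $N$ jointly Gaussian centered variables have increment variances at least $y^2$, their expected maximum is at least $cy(\log N)^{1/2}$.

**(F3)** A function of a Gaussian process that is 1-Lipschitz in the supremum norm deviates from its mean by more than $u$ with probability at most $Ce^{-cu^2/v}$, where $v$ is the largest variance. The same bound holds for a convex function of independent $[0,1]$-valued variables with Euclidean Lipschitz constant $v^{1/2}$. For (F2) and (F3), see Boucheron, Lugosi and Massart (2013).

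**(F4)** For $n$ independent observations from $Q$, let $\mathbb Sf$ be the sample sum of $f$, and let $\mathbb Gf=\mathbb Sf-nQf$. Over a union of $O(K^2)$ VC-subgraph classes of index $O(s)$ that are bounded by one,
$$|\mathbb Gf|\le C\{(L\,nQf^2)^{1/2}+L\}$$
holds uniformly with probability at least $1-n^{-6}$. This is the usual relative deviation bound; see Giné and Koltchinskii (2006).

### Proof of Proposition 1

Let $f(x)=\max_j(a_j+h_j^\top x)$, and let $J(x)$ be the first maximizing index. Each set $\{J=j\}$ is convex.

Let $S$ contain each index independently with probability $t$. Put $X_i=\zeta_i$ for $i\in S$ and $X_i=\xi_i$ otherwise. For $F(t)=Ef(X)$,
$$F'(t)=t^{-1}E\sum_{i\in S}\{f(X)-f(X^{(i)})\},$$
where $X^{(i)}$ has $\xi_i$ in coordinate $i$. Clearly $|F'(t)|\le2n$. We show that $|F'(t)|\le Ct^{-1}\log N$. Integrating the first bound over $[0,1/n]$ and the second over $[1/n,1]$ then proves the result.

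Condition on $S$ and on $(\xi_i)_{i\notin S}$. Let $\mathcal I_i$ be the mutual information between $\zeta_i$ and $J(X)$. Since the $\zeta_i$ are independent,
$$\sum_{i\in S}\mathcal I_i\le\log N.\tag{8}$$

Fix $i\in S$. Put $\varphi(w)=E\{f(X)\mid\zeta_i=w\}$ and $p_j(w)=\Pr\{J(X)=j\mid\zeta_i=w\}$. The function $\varphi$ is Lipschitz, and its derivative equals $m(w)=\sum_jh_{ji}p_j(w)$ almost everywhere. Marginals of log-concave functions are log-concave (Prékopa, 1973), so each $p_j$ is log-concave.

Let $u=\theta w+(1-\theta)w'$ with $0<\theta<1$, and write $x=p_j(w)$ and $y=p_j(w')$. Then
$$\theta x+(1-\theta)y-p_j(u)\le\theta x+(1-\theta)y-x^\theta y^{1-\theta}\le(x^{1/2}-y^{1/2})^2.$$
For the second inequality, add the same nonnegative expression with $\theta$ and $1-\theta$ exchanged, and use the arithmetic–geometric mean inequality.

The left side sums to zero over $j$, so its absolute sum is twice the sum of its positive parts. Hence
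$$|m(u)-\theta m(w)-(1-\theta)m(w')|\le4\{H(w)+H(w')\},\tag{9}$$
where $H(w)=\sum_j[p_j(w)^{1/2}-\{Ep_j(\zeta_i)\}^{1/2}]^2$. Squared Hellinger distance is at most Kullback–Leibler divergence, so $EH(\zeta_i)\le\mathcal I_i$.

Choose $w_-\in[-b_0-1,-b_0]$ and $w_+\in[b_0,b_0+1]$ with $H(w_\pm)\le C\mathcal I_i$. Let $\bar m$ be $m$ minus its affine interpolant at $w_\pm$. By (9), $|\bar m|\le C\mathcal I_i$ on $[w_-,w_+]$. For $u$ outside that interval, applying (9) to the three points $u,w_-,w_+$ gives
$$|\bar m(u)|\le C|u|\{\mathcal I_i+H(u)\}.$$

The first two moments of $\xi_i$ and $\zeta_i$ agree, so
$$E\varphi(\zeta_i)-E\varphi(\xi_i)=\int\bar m(u)\{\Pr(\zeta_i>u)-\Pr(\xi_i>u)\}\,du.$$
Outside $[w_-,w_+]$, the term in braces is at most $\Phi'(u)/|u|$ in absolute value. The integral is therefore at most $C\mathcal I_i$ in absolute value. Summing over $i\in S$ and using (8) completes the proof. ∎

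### A comparison lemma

**Lemma 5.** *Assume Condition 3. Let $A$ be a subset of the ball of radius $n$ in $\mathbb R^{k-1}$, with $\log|A|\le CL$. Let $\tilde B$ be a centered Gaussian process on $A$ such that*
$$\big|E\{\tilde B(u)-\tilde B(u')\}^2-|u-u'|_\mu\big|\le C\{(L|u-u'|_\mu)^{1/2}+L\}.$$
*Then, for any offsets $a_u$,*
$$E\max_A\{a_u+\tilde B(u)\}=E\max_A\{a_u+B(u)\}+\tilde O(D).$$

*Proof.* Take independent white noises $N_1,N_2$ on $(0,\infty)\times\mathbb R^{k-1}$ with intensity $\pi^{-1}dy\,\mu(dz)$. We can represent
$$B(u)=\int y^{-1}\big[\{\cos(yu^\top z)-1\}\,dN_1+\sin(yu^\top z)\,dN_2\big].$$
Define $V$ from the same noises, with $y^{-1/2}1\{y\le1\}$ in place of $y^{-1}$.

Put $x=(u-u')^\top Z$ and $d^2=E_\mu|x|$. The increment of $V$ has variance
$$\frac2\pi E_\mu\int_0^1\frac{1-\cos yx}{y}\,dy\le CE_\mu\log(2+|x|)\le C\log n.$$
The increments of $B$ and $V$ have covariance
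$$\frac2\pi E_\mu\int_0^1\frac{1-\cos yx}{y^{3/2}}\,dy\ge cE_\mu|x|^{1/2}-C\ge cd-C.$$
The last step uses Condition 3 and the Paley–Zygmund inequality, which also give $|\cdot|_\mu\asymp\|\cdot\|$.

Take $b=C'L^{1/2}$ with $C'$ large. Up to an additive $CL\log n$, the increment variances of $\tilde B$ then lie between those of $B-bV$ and $B+bV$. Apply (F1), and note that $E\max_A|bV|\le CL(\log n)^{1/2}$. ∎

### Proof of Theorem 2

Put
$$r=C_1(L/n)^{1/3},\qquad r_2=r^2+n^{-1/2},\qquad\mathcal G_r=\{g\in\mathcal G:\|g\|\le r\},$$
where $C_1$ is a large constant. Both $r$ and $r_2/r$ are bounded by a negative power of $n$.

**Step 1: the pooled sample.** Draw $n$ independent subjects, each in class 0 with probability $n_0/n$. Let $I$ indicate class 0, and let $Q$ be the law of $(T,Z,I)$. The event $\mathbb SI=n_0$ has probability at least $1/(n+1)$, and conditioning on it gives the original design.

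We will exclude events of total pooled probability $O(n^{-5})$. Statements about $\hat\beta$ are then deterministic deductions on $\{\mathbb SI=n_0\}$.

Let $\eta=\Pr(I=1\mid T,Z)$. On the slab $|T|\le c_0$, we have $\eta=n_0/\{n_0+n_1\ell(T)\}$. After reducing $c_0$, this is bounded away from zero and one. Put
$$\eta_0=\frac{n_0}{n_0+\lambda n_1},\qquad q=\frac{f_0(n_0+\lambda n_1)}n,\qquad \alpha=nq\eta_0(1-\eta_0),\qquad\kappa=\frac{\alpha\ell'(0)}{2\lambda},$$
and $\sigma^2=\eta(1-\eta)1\{|T|\le c_0\}$. Both $\alpha$ and $\kappa$ have order $n$.

For $\theta=(g,t)$, let $h_\theta=1\{T+g^\top Z\le t\}$. We apply (F4) to indicators of candidate halfspaces and of their set differences, multiplied by any of
$$1,\qquad I,\qquad \eta-\eta_0,\qquad \sigma^2,\qquad 1\{|T|>c_0\}.$$
By Hoeffding's inequality, we may also assume that $\mathbb Gh_0$ and $\mathbb G(Ih_0)$ are $\tilde O(n^{1/2})$.

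**Step 2: local expansions.** On the slab, the pooled features have law $q\{1+O(|t|)\}\,dt\,\mu(dz)$. The function $h_\theta-h_0$ is supported where $T$ lies between $0$ and $a_\theta=t-g^\top Z$. We have $E_\mu a_\theta=t$ and $E_\mu a_\theta^2=\|\theta\|^2$. By Condition 3, the event $|a_\theta|>c_0$ contributes $O(e^{-c/\|\theta\|})$ to the expectations below.

Integrating over $T$ gives, for small $\|\theta\|$,
$$\begin{gathered}
Q|h_\theta-h_0|\le C\|\theta\|,\qquad Q\{(\eta-\eta_0)^2|h_\theta-h_0|\}\le C\|\theta\|^3,\\
nQ\{(\eta-\eta_0)(h_\theta-h_0)\}=-\kappa\|\theta\|^2+O(n\|\theta\|^3).
\end{gathered}\tag{10}$$
For $\|\theta\|,\|\theta'\|=O(r)$, the same integration and the Cauchy–Schwarz inequality give
$$\begin{gathered}
Q(h_\theta-h_{\theta'})\doteq q(t-t'),\qquad Q\{I(h_\theta-h_{\theta'})\}\doteq q\eta_0(t-t'),\\
Q|h_\theta-h_{\theta'}|\doteq qE_\mu|a_\theta-a_{\theta'}|,\qquad Q(\sigma^2|h_\theta-h_{\theta'}|)\doteq(\alpha/n)E_\mu|a_\theta-a_{\theta'}|,
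\end{gathered}\tag{11}$$
where $\doteq$ means equality up to $O(r\|\theta-\theta'\|+n^{-2})$.

**Step 3: localization.** Almost surely, no candidate hyperplane contains more than $s$ sample points. By (F4), all empirical accuracies are within $C(L/n)^{1/2}$ of the true ones. Hence $t^\circ=\hat\tau(\beta;\rho^*)$ is $O\{(L/n)^{1/2}\}$. Condition 2 then shows that the EUM classifier at level $\rho^*$ is $h_{\hat\theta}$, for some $\hat\theta=(\hat g,t^*)$ with $\hat g\in\mathcal G$ and $\|\hat\theta\|=o(1)$.

Comparing it with $h_{(0,t^\circ)}$ gives
$$\mathbb S\{(I-\eta_0)(h_{\hat\theta}-h_{(0,t^\circ)})\}\ge-s-n^{1/3}.$$
By (10) and (F4), this implies
$$n\|\hat\theta\|^2\le C\{(nL\|\hat\theta\|)^{1/2}+n^{1/3}L^{2/3}\}.$$
Thus $\|\hat\theta\|\le r$ if $C_1$ is large enough.

For $g\in\mathcal G_r$ and $|t|\le r$, (11) and (F4) give
$$\mathbb Sh_\theta=nQh_0+nqt+\tilde O(nr_2),\qquad \mathbb S(Ih_\theta)=n_0\rho+n_0f_0t+\tilde O(nr_2).\tag{12}$$
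Both counts are monotone in $t$. Therefore $t^*$ and all thresholds in the theorem are $\tilde O(r_2)$. The pooled count $\hat l=\mathbb Sh_{\hat\theta}$ lies in a nonrandom set $\mathcal L$ of integers within $\tilde O(nr_2)$ of $nQh_0$.

**Step 4: removing the constraint.** For $l\in\mathcal L$ and $g\in\mathcal G_r$, let $t_l(g)$ be the $l$th smallest pooled score $T_i+g^\top Z_i$. By (12), $t_l(g)=\tilde O(r_2)$. Write
$$h_g^l=h_{(g,t_l(g))},\qquad S_l(g)=\mathbb S\{(I-\eta_0)(h_g^l-h_0)\}.$$
The classifiers $h_g^l$ do not depend on the labels.

The region $h_g^{\hat l}$ contains between $\hat l$ and $\hat l+s$ subjects. If it has more class 0 subjects than $h_{\hat\theta}$, then it is feasible, so it has at most $n^{1/3}$ fewer class 1 subjects. Its class 0 count thus exceeds that of $h_{\hat\theta}$ by at most $s+n^{1/3}$. Since $h_{\hat\theta}=h_{\hat g}^{\hat l}$,
$$S_{\hat l}(\hat g)\ge\sup_{\mathcal G_r}S_{\hat l}-s-n^{1/3}.\tag{13}$$

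Next let $g,g'\in\mathcal G_r$, $x=n\|g-g'\|$ and $y=n|t_l(g)-t_l(g')|$. Since $|\mathbb S(h_g^l-h_{g'}^l)|\le s$, (11) and (F4) give
$$y\le C[r(x+y)+\{L(x+y)\}^{1/2}+L].$$
As $x\le2nr$, we have $rx\le C(Lx)^{1/2}$. Hence $y\le C\{(Lx)^{1/2}+L\}$. A second application of (11) and (F4) yields
$$\mathbb S(\sigma^2|h_g^l-h_{g'}^l|)=\alpha|g-g'|_\mu+O\{(Lx)^{1/2}+L\}.\tag{14}$$

Let $\mathcal G^\circ$ be a nonrandom $n^{-1}$-net of $\mathcal G_r$ that contains $0$ and has $\log|\mathcal G^\circ|\le CL$. Let $g^\circ$ be a net point nearest to $\hat g$. The same bounds show that
$$\mathbb S|h_{g^\circ}^{\hat l}-h_{\hat\theta}|+nQ|h_{g^\circ}^{\hat l}-h_{\hat\theta}|\le CL.\tag{15}$$

**Step 5: transfer to a Gaussian problem.** Let $W(g)=B(\alpha g)$ be independent of the data. Put
$$Y(g)=W(g)-\kappa\|g\|^2,\qquad m=E\sup_{\mathcal G}Y.$$
The set $\mathcal G$ is a cone, and $B(u\,\cdot)$ has the law of $u^{1/2}B$. Therefore
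$$m=\alpha^{2/3}\kappa^{-1/3}\omega=\tfrac34\Omega_n,\qquad E\sup_{\mathcal G}\{uW(g)-\kappa\|g\|^2\}=u^{4/3}m\quad(u>0).\tag{16}$$

Dudley's bound gives $E\sup_{g\in\mathcal G,\|g\|\le u}|B(g)|\le C(uD)^{1/2}$. Applying (F3) on dyadic shells gives $\omega\le CD^{2/3}$. It also shows that the region $\|g\|>r$ contributes $o(1)$ to $m$. Dudley's bound at the mesh of the net then gives $E\max_{\mathcal G^\circ}Y\ge m-CL$.

Under Condition 5, (F2) gives $\omega\ge\sup_u\{c(uD)^{1/2}-u^2\}\ge cD^{2/3}$. This proves the assertions about the size of $\Omega_n$.

Now condition on the pooled features. By (10) and (F4), uniformly in $l$ and $g$,
$$S_l(g)=\sum_{i:|T_i|\le c_0}\xi_i\,\sigma_i(h_g^l-h_0)(T_i,Z_i)-\kappa\|g\|^2+\tilde O(D),\qquad \xi_i=\frac{I_i-\eta_i}{\sigma_i}.$$
Here we used $nr^3+nr_2^2=\tilde O(D)$, and the fact that at most $CL$ subjects outside the slab have $h_g^l\ne h_0$. These bounds involve the features only.

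The $\xi_i$ are conditionally independent, standardized and bounded. By Proposition 1, they can be replaced by normal variables in any expected maximum over net points, at a cost $\tilde O(D)$. By (14) and Lemma 5, the resulting Gaussian process can be replaced by $W$ at the same cost.

Also, any maximum of $S_l$ is a convex function of the labels with Lipschitz constant $C(nr)^{1/2}$, so (F3) applies. Thus there is a nonrandom
$$\Delta=\{D+(nr)^{1/2}\}\log^Cn$$
with the following property. For any nonempty $A\subset\mathcal G^\circ$ determined by the features, with conditional probability $1-O(n^{-5})$,
$$\big|\max_AS_l-E_W\max_AY\big|\le\Delta\qquad\text{for all }l\in\mathcal L.\tag{17}$$

We take the exponent in $\Delta$ large enough to cover the errors in (13) and (15), the error from the net, and the Gaussian deviations in (F3) on $\mathcal G_r$ at probability $n^{-6}$. Taking $A=\mathcal G^\circ$ gives
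$$m-3\Delta\le S_{\hat l}(g^\circ)\le m+\Delta.\tag{18}$$

**Step 6: near maximizers of the Gaussian problem.** Put
$$\mathcal N=\{g\in\mathcal G_r:Y(g)\ge m-6\Delta\},\qquad \Gamma=(nr^2\Delta)^{1/2}.$$
Both $\Gamma$ and $\Delta$ are $\tilde O(nR_n)$. Let $W'$ be an independent copy of $W$. We claim that, with probability $1-O(n^{-6})$,
$$\sup_{g\in\mathcal N}\big|\kappa\|g\|^2-m/3\big|\le C\Gamma,\qquad E_{W'}\sup_{\mathcal N}W'\le C\Gamma.\tag{19}$$

Let $v=\{\Delta/(nr^2)\}^{1/2}$. Both left sides are at most $Cnr^2$, so we may assume $v\le1/2$. For $u=1\pm v$, (16) and (F3) give
$$uY(g)+(u-1)\kappa\|g\|^2=uW(g)-\kappa\|g\|^2\le u^{4/3}m+\Delta\qquad(g\in\mathcal G_r).$$
On $\mathcal N$, this implies $\pm v(\kappa\|g\|^2-m/3)\le C(v^2m+\Delta)$, which proves the first bound.

The process $W+vW'$ has the law of $(1+v^2)^{1/2}W$. So (16) and (F3) also give
$$m-6\Delta+vE_{W'}\sup_{\mathcal N}W'\le E_{W'}\sup_{\mathcal G_r}(Y+vW')\le(1+v^2)^{2/3}m+\Delta,$$
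which proves the second bound.

By (19) and (F2), for $y\ge1$ the set $\mathcal N$ has a cover by Euclidean balls of radius $y^2/n$ whose log-cardinality is at most
$$C\min(\Gamma^2/y^2,\ L).\tag{20}$$

Condition on $W$, which is independent of the data. We chain over $\mathcal N\times[-r,r]$, starting at $\theta=0$ and using dyadic $y$ from $C(nr)^{1/2}$ down to $L^{1/2}$. The threshold coordinate adds $C\log n$ to (20). By (11), a link at scale $y$ has $nQ(h_\theta-h_{\theta'})^2\le Cy^2$.

Bernstein's inequality and a union bound control all links at that scale by $C\{\Gamma+y(\log n)^{1/2}+L\}$. There are $O(\log n)$ scales, and (F4) bounds the final link by $CL$. Hence, with probability $1-O(n^{-6})$,
$$\sup_{g\in\mathcal N,\ |t|\le r}|\mathbb G(h_{(g,t)}-h_0)|=\tilde O(nR_n).\tag{21}$$

**Step 7: conclusion.** Let $\mathcal A$ be the set of $g\in\mathcal G_r$ that satisfy the first bound in (19) and satisfy the bound in (21) for all $|t|\le r$. This set is determined by the pooled features. By Fubini's theorem and Markov's inequality, $\Pr_W(\mathcal N\subset\mathcal A)\ge3/4$, except for features in a set of probability $O(n^{-6})$.

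For later use, let $\mathcal A_0$ be any nonrandom set with $\Pr(\mathcal N\subset\mathcal A_0)\ge3/4$. For the present theorem, $\mathcal A_0=\mathcal G_r$ suffices.

Put $A=\mathcal G^\circ\setminus(\mathcal A\cap\mathcal A_0)$. If $A$ is nonempty, then $\max_AY<m-6\Delta$ with probability at least $1/2$ over $W$. By (F3), $E_W\max_AY\le m-5\Delta$. By (17), $\max_AS_{\hat l}\le m-4\Delta$. Comparison with (18) shows that
$$g^\circ\in\mathcal A\cap\mathcal A_0.\tag{22}$$

Write $\chi=h_{\hat\theta}-h_0$. From (10), (15), (18) and (22), up to errors $\tilde O(nR_n)$,
$$\mathbb S\{(I-\eta_0)\chi\}=m,\qquad nQ\{(I-\eta_0)\chi\}=-m/3,\qquad\mathbb G\chi=0.\tag{23}$$
Hence $\mathbb G(I\chi)$ and $-\mathbb G\{(1-I)\chi\}$ both equal $4m/3=\Omega_n$, up to the same error. This is (2) at the threshold $t^*$.

Moving to another threshold of size $\tilde O(r_2)$ changes these quantities by $\tilde O\{(nr_2D)^{1/2}+D\}=\tilde O(nR_n)$, by (11) and (F4). By (10), the middle relation in (23) is also preserved. For any classifier $h$,
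$$nQ\{(I-\eta_0)(h-h_0)\}=n_1\eta_0\{\lambda(\psi_0-\rho)+\psi_1-\phi\}.$$
Since $(n_1\eta_0)^{-1}=\lambda/n_0+1/n_1$, equation (3) follows. ∎

### Proof of Theorem 3

Let $e_d^H$ be the version of $e_d$ on a half $H$. By (1), halving both sample sizes multiplies $\Omega_n/n_d$ by $2^{2/3}$. By Theorem 2, the training accuracy of the classifier learned on $H$ exceeds its true accuracy by
$$e_d^H+2^{2/3}\Omega_n/n_d+\tilde O(R_n).$$

Given $H$, its direction $\hat g_H$ is fixed and has norm $O(r)$. Apply (F4) on $H'$ to the one-parameter family of thresholds $|t|\le Cr$, so that $L$ is replaced by $C\log n$. Uniformly over this family, with probability $1-O(n^{-2})$,
$$\hat\psi_d^{H'}-\psi_d=e_d^{H'}+\tilde O\{(r/n)^{1/2}\}=e_d^{H'}+\tilde O(R_n).\tag{24}$$

The terms $e_d^H-e_d^{H'}$ cancel when the two halves are averaged. Therefore
$$2^{-2/3}A_d=\Omega_n/n_d+\tilde O(R_n).\tag{25}$$

The level in (6) thus lies in the range of Theorem 2 for a suitable $a$. The empirical class 0 accuracy equals that level up to $O(s/n)$. Combining (2) and (25) gives (7). The expectation statement follows because accuracies are bounded and $Ee_0=0$.

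Conditions 3 and 4 keep $\phi$ away from zero and one, and $\tilde\psi_1-\phi\to0$ in probability by (3) and (7). The limit law follows from (4) and the central limit theorem. ∎

### Proof of Theorem 4

Put $s_n=\{\rho(1-\rho)/n_0\}^{1/2}$. Then $(\rho_n-\rho)/s_n\to\Phi^{-1}(\delta)$, and $e_0/s_n$ is asymptotically standard normal. Suppose that a classifier satisfies
$$\psi_0=\rho_n-e_0-b_n+o_p(n^{-1/2}+|b_n|)\tag{26}$$
with $b_n$ nonrandom. Its control probability is then $\Phi\{\Phi^{-1}(\delta)-b_n/s_n\}+o(1)$.

*Parts (i), (iii) and (iv).* For EUM$_{\rm p}$, (2) and (5) give (26) with $b_n=\Omega_n/n_0\asymp(D/n)^{2/3}$. This proves (i).

For rEUM$_{\rm p}$, (4) and (7) give (26) with $b_n=0$. This proves (iii).

For rEUM$_{\rm p}^+$, (2), (5) and (25) give (26) with $b_n=-\Omega_n/(n_0\log n)$. This proves the control statement in (iv), and substitution into (3) gives the utility statement.

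*Part (ii).* Scale $\beta$ to unit Euclidean norm, and identify $g$ with a vector of $\mathbb R^k$ orthogonal to $\beta$. Let $N=\|\beta+\hat g\|_1$ and $N_H=\|\beta+\hat g_H\|_1$.

Let $t_H$ and $t_H'$ be the class 0 empirical $\rho_n$-quantiles of $T+\hat g_H^\top Z$ on $H$ and $H'$. On the scale of $T+\hat g^\top Z$, cEUM$_{\rm p}$ raises the threshold by
$$2^{-2/3}\operatorname{ave}_H\{(N/N_H)(t_H'-t_H)\}.$$

Both quantiles are $\tilde O(r_2)$, by (12). By (2) and (24), their true class 0 accuracies differ by
$$e_0^H-e_0^{H'}+2^{2/3}\Omega_n/n_0+\tilde O(R_n).$$
By (11), such accuracy differences equal $f_0$ times the threshold differences, up to $\tilde O(rr_2)=\tilde O(R_n)$. We verify below that the ratios $N/N_H$ are bounded with probability tending to one. It follows that cEUM$_{\rm p}$ has
$$\psi_0=\rho_n-e_0-\frac{\Omega_n}{n_0}\operatorname{ave}_H\Big(1-\frac N{N_H}\Big)+O_p\Big(n^{-1/2}\max_H\Big|1-\frac N{N_H}\Big|\Big)+\tilde O(R_n).\tag{27}$$

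By passing to subsequences, we can treat the ranges of $k$ separately. If $k<n^{1/4}$, then $1-N/N_H=O_p(k^{1/2}r)$. Equation (26) then holds with $b_n=0$.

Suppose now that $k\ge n^{1/4}$. Put
$$\varrho=\{m/(3\kappa)\}^{1/2}\asymp(k/n)^{1/3},\qquad x_n=(2k/\pi)^{1/2}\varrho.$$
We show that $\|\hat g\|_1=x_n\{1+o_p(1)\}$.

Fix $u>0$. By (19), with probability tending to one, every element of $\mathcal N$ has norm $\varrho\{1+o(1)\}$. By (20), $\mathcal N$ is covered by $e^{o(k)}$ balls of radius $u\varrho$ centered in $\mathcal N$, because
$$\Gamma^2/(n\varrho)=\tilde O(rk+k^{1/2})=o(k).$$

Let $U$ be an independent uniform rotation of $\beta^\perp$. For a unit vector $v$, the variable $\|Uv\|_1$ has mean $(2k/\pi)^{1/2}\{1+o(1)\}$. By concentration on the sphere, it deviates from this mean by more than $uk^{1/2}$ with probability at most $Ce^{-cu^2k}$. Since $\mu$ is standard normal, $U\mathcal N$ has the law of $\mathcal N$. A union bound over the centers therefore shows that
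$$\mathcal A_0=\{g:\big|\|g\|_1-x_n\big|\le4uk^{1/2}\varrho\}$$
contains $\mathcal N$ with probability tending to one. The claim follows from (22), because $\|\hat g-g^\circ\|\le1/n$ and $u$ is arbitrary.

The vector $\beta$ has a fixed number of nonzero coordinates, so $\|\beta+g\|_1=\|\beta\|_1+\|g\|_1+O(\|g\|)$. Halving the samples multiplies $\varrho$ by $2^{1/3}$. Hence
$$1-\frac N{N_H}=\frac{(2^{1/3}-1)x_n}{\|\beta\|_1+2^{1/3}x_n}\{1+o_p(1)\}.$$
The deficit in (27) is thus $b_n\{1+o_p(1)\}$, with $b_n$ nonrandom and
$$b_n\asymp\min\{k^{3/2}/n,\ (k/n)^{2/3}\}.$$

If $k\le n^{0.35}$, then $x_n\to0$, and both remainders in (27) are $o_p(n^{-1/2})$. If $k>n^{0.35}$, then $b_n$ exceeds $n^{-1/2}+R_n$ by a positive power of $n$. So (26) holds in either case. Finally, $n^{1/2}b_n\to0$ if and only if $k=o(n^{1/3})$, and $n^{1/2}b_n\to\infty$ if $k/n^{1/3}\to\infty$. ∎
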